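\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Linear regions via slopes and level sets]
{Linear-region growth in random tent networks via slopes and level sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the number \(N_n\) of affine pieces in a composition of \(n\)
i.i.d.\ tent maps whose slopes are within \(\varepsilon\) of \(\pm2\).
{\"O}zkan and Hirsch proved, by means of a finite-state process of certified
branches, that \(n^{-1}\log N_n\) eventually exceeds \(\log2-\xi\) when
\(\varepsilon\) is small. We derive this local theorem from the inequality
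\(N_n\ge(2-\varepsilon)^n\), which holds because a steep affine piece must be
short. The proof takes a few lines, applies at every depth, and finds the
optimal noise threshold. We then obtain their all-favorable and bridged
upper-tail bounds by counting the preimages of one point. This gives the first
bound with constant one and the second without passing to a subsequence. A
condensed proof of their pressure bounds is also included.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Depth allows a narrow ReLU network to have very many linear regions. The basic
example is Telgarsky's sawtooth \cite{Telgarsky2015,Telgarsky2016}: the
\(n\)-th iterate of the tent map with slopes \(\pm2\) has \(2^n\) affine
pieces. The count is unchanged if the peaks are moved sideways at height one
\cite{MHL}. Under standard random initialization, by contrast, the expected
number of pieces along a line is only linear in the number of neurons
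\cite{HaninRolnick}.

{\"O}zkan and Hirsch \cite{OH} asked how much of the exponential growth remains
when the two slopes of every layer are perturbed independently of the other
layers, by at most \(\varepsilon\), so that the peaks may drop below one. Let
\(F_n\) be the composition of \(n\) such layers and \(N_n\) its number of
affine pieces. Their analysis culminates in a local theorem
\cite[Theorem~2.8]{OH}: given \(\xi>0\), the event
\(n^{-1}\log N_n\le\log2-\xi\) has probability zero for small \(\varepsilon\)
and large \(n\). To prove it, they discretize the distances from the image of
each piece to the endpoints of \([0,1]\), propagate tokens that certify future
splits, apply Perron--Frobenius theory to an \(m\)-state subsystem, and show
that its Perron root tends to \(2\) as \(m\to\infty\).

The purpose of this note is to give a direct proof. Every affine piece of
\(F_n\) has absolute slope at least \((2-\varepsilon)^n\) and takes its values
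in \([0,1]\). Its length is thus at most \((2-\varepsilon)^{-n}\), and since
the pieces fill the unit interval,
\begin{equation}\label{eq:slope}
N_n\ge(2-\varepsilon)^n .
\end{equation}
The local theorem follows at once. In particular, there is no need to know which
pieces split.

The token process is also used in \cite{OH} for two upper-tail lower bounds,
which are formulated through certain nonnegative matrices. We prove these by
counting the solutions of \(F_n(x)=1/2\), which shows that \(N_n\) dominates a
norm of the corresponding matrix product. One bound then holds because a norm
dominates the spectral radius, and the other because diagonal entries of
nonnegative matrices are supermultiplicative. Tokens, Perron--Frobenius theory
and the method of types are not used.

Both devices come from one-dimensional dynamics. Inequality \eqref{eq:slope} is
an instance of the elementary comparison between total variation and number of
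monotone pieces, familiar from the entropy formulas of Misiurewicz and Szlenk
\cite{MS}. For neural networks, these formulas appear in \cite{BZL}, and the
reverse comparison between slopes and oscillations appears in
\cite[Lemma~3.1]{CNP}. Matrices that record how intervals cover one another are
classical as well \cite{BGMY}. Chatziafratis, Nagarajan, Panageas and Wang
\cite{CNPW} used them, together with the norm bound for the spectral radius, to
count oscillations of the iterates of a single map. Sanford and Chatziafratis
\cite{SC} reached in this way the same growth rates \(\rho_m\) that occur below.
Counting crossings of the level \(1/2\) is already part of
\cite{Telgarsky2015}. Our contribution is the observation that these devices
replace the certified construction of \cite{OH}. The model, the matrices and the
idea of a bridge letter belong to \cite{OH}. So does the argument for the
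pressure bounds, which we only condense, so that all the theorems of \cite{OH}
are proved here.

Section~\ref{sec:results} contains the model and the statements.
Section~\ref{sec:local} proves the local theorem and depends only on
Section~\ref{subsec:model}. Section~\ref{sec:pressure} treats the pressure.
Section~\ref{sec:level} establishes the level-set lemma, from which
Section~\ref{sec:upper-tail} deduces the two upper-tail lower bounds.

\section{Model and main results}\label{sec:results}

We recall the model in Section~\ref{subsec:model}. The upper bounds are stated
in Section~\ref{subsec:upper}, and the lower bounds, ending with the local
theorem, in Section~\ref{subsec:lower}.

\subsection{Model}\label{subsec:model}

For \(0<\varepsilon<1\), let \(U_\varepsilon\) consist of the pairs
\(\omega=(a,b)\in[2-\varepsilon,2+\varepsilon]^2\) with
\(h(\omega):=ab/(a+b)\le1\). The tent map
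\[
T_\omega(x):=\min\{ax,\,b(1-x)\},\qquad x\in[0,1],
\]
attains its maximum \(h(\omega)\) at \(c(\omega):=b/(a+b)\), and so maps
\([0,1]\) into itself. Given i.i.d.\ parameters \(\omega_1,\omega_2,\dots\) with
an arbitrary law on \(U_\varepsilon\), put
\[
F_n:=T_{\omega_n}\circ\cdots\circ T_{\omega_1},\qquad
N_n:=N(F_n),\qquad X_n:=n^{-1}\log N_n .
\]
Here \(N(f)\) is the least number of intervals into which \([0,1]\) can be
divided so that \(f\) is affine on each of them.

\subsection{Large deviation upper bounds}\label{subsec:upper}

Let \(K\subseteq\mathbb R^d\) be a compact convex polytope. A map \(f:K\to K\)
is called piecewise affine if \(K\) is a finite union of compact convex
polytopes on each of which \(f\) is affine. We write \(R(f)\) for the least
number of such polytopes, and \(L(f):=\sup_\gamma N(f\circ\gamma)\), where
\(\gamma\) runs through the affine maps \([0,1]\to K\). The following statement
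combines \cite[Theorems~2.1--2.3]{OH}.

\begin{theorem}[Pressure bounds]\label{thm:pressure}
Let \(C\) stand for \(R\) or \(L\), and let \(f_1,f_2,\dots\) be i.i.d.\
piecewise affine self-maps of \(K\) with \(C(f_i)\le B\) for a constant
\(B\ge1\). Suppose that each \(C_n:=C(f_n\circ\cdots\circ f_1)\) is measurable.
Then, for each \(q\in\mathbb R\), the sequence \(n^{-1}\log\mathbb E[C_n^q]\)
converges. Its limit \(\Lambda(q)\) is its infimum if \(q\ge0\) and its supremum
if \(q<0\). The function \(\Lambda\) is convex, \(\Lambda(q)\) lies between
\(0\) and \(q\log B\), and for all \(x\in\mathbb R\),
\begin{align*}
\limsup_{n\to\infty}n^{-1}\log\mathbb P(n^{-1}\log C_n\ge x)
&\le-\sup_{q\ge0}\{qx-\Lambda(q)\},\\
\limsup_{n\to\infty}n^{-1}\log\mathbb P(n^{-1}\log C_n\le x)
&\le-\sup_{q\le0}\{qx-\Lambda(q)\}.
\end{align*}
In particular, these conclusions hold for \(C_n=N_n\) with \(B=2\).
\end{theorem}

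\subsection{Large deviation lower bounds}\label{subsec:lower}

\subsubsection{Coarse symbols and favorable layers}

The two upper-tail bounds require some notation from \cite{OH}. Fix \(m\ge1\)
and set
\[
r_i:=\frac{2-\varepsilon}{8}\,(2+\varepsilon)^{-i},\qquad 0\le i\le m .
\]
The symbol \(\kappa(\omega)\in\mathcal A_m:=\{0,\dots,m,\partial\}\) of a layer
is the largest \(\ell\le m\) with \(h(\omega)\ge1-r_\ell\), or \(\partial\) if
there is no such \(\ell\). Layers with symbol \(m\) are called
\emph{\(m\)-favorable}. Let \(\pi\) be the law of \(\kappa(\omega_1)\), and
\(p_m:=\pi(m)\). Finally, \(\rho_m\) denotes the spectral radius of the
\(m\times m\) matrix \(A_m\) that has ones in the first row and on the
subdiagonal, and zeros elsewhere.

\begin{theorem}[Growth under favorable layers]\label{thm:favorable}
\leavevmode
\begin{enumerate}
\item We have \(1=\rho_1<\rho_2<\cdots<2\) and \(2-\rho_m=\rho_m^{-m}\). As
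\(m\to\infty\), \(2-\rho_m\sim2^{-m}\) and \(\log2-\log\rho_m\sim2^{-m-1}\).
\item If \(\omega_1,\dots,\omega_n\) are \(m\)-favorable, then
\(N_n\ge\rho_m^n\). Consequently, for every \(n\ge1\),
\[
\mathbb P(X_n\ge\log\rho_m)\ge p_m^n
\qquad\text{and}\qquad
\mathbb E[N_n]\ge(p_m\rho_m)^n .
\]
\end{enumerate}
\end{theorem}

This contains \cite[Theorems~2.4 and~2.5]{OH}, with their constant \(c_m\) equal
to one and their slack \(\delta\) equal to zero.

\subsubsection{Bridged lower bounds}

On the space with standard basis \(e_{(i,j)}\), \(0\le i,j\le m\), define
\(M(\partial):=0\) and
\begin{equation}\label{eq:M}
M(\ell)e_{(i,j)}:=\mathbf 1_{\{i\ge1\}}e_{(i-1,\ell)}
+\mathbf 1_{\{j\ge1\}}e_{(j-1,\ell)},\qquad 0\le\ell\le m .
\end{equation}
With \(e_\star:=e_{(m-1,m)}\), a word \(w=\ell_1\cdots\ell_n\) over
\(\mathcal A_m\) has the matrix and the score
\[
M(w):=M(\ell_n)\cdots M(\ell_1),\qquad
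\Gamma(w):=\sum_{i=0}^{m-1}e_{(i,m)}^\top M(w)e_\star .
\]
For \(r\ge1\), write \(\pi_r:=\pi^{\otimes r}\), let \(H\) denote relative
entropy, and put
\[
J^+_{r,m}(x):=\inf\Bigl\{\frac{H(\nu\mid\pi_r)-\log p_m}{r+1}:\
\nu(\Gamma>0)=1,\ \int\log\Gamma\,d\nu>(r+1)x\Bigr\}.
\]
The infimum is over probability measures \(\nu\) on \(\mathcal A_m^r\), and
\(\inf\emptyset=+\infty\).

\begin{theorem}[Bridged bound at all depths]\label{thm:bridge}
Let \(m,r\ge1\) and \(p_m>0\). For all \(x\in\mathbb R\),
\[
\liminf_{n\to\infty}n^{-1}\log\mathbb P(X_n>x)\ge-J^+_{r,m}(x).
\]
\end{theorem}

Restricting to the depths \(n=k(r+1)\) gives \cite[Theorem~2.6]{OH}.

\subsubsection{The local theorem}

The main result involves neither symbols nor matrices.

\begin{theorem}[Lower-tail exclusion near \(\log2\)]\label{thm:local}
For every \(n\ge1\) and all \(\omega_1,\dots,\omega_n\in U_\varepsilon\), we
have \(N_n\ge(2-\varepsilon)^n\). Hence, if \(\xi>0\) and
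\(\varepsilon<2(1-e^{-\xi})\), then
\[
\mathbb P(X_n\le\log2-\xi)=0\qquad\text{for every }n\ge1 .
\]
\end{theorem}

Thus, \cite[Theorem~2.8]{OH} holds with \(\varepsilon_\ast(\xi)=1-e^{-\xi}\) and
\(n_0(\xi)=1\). The integer \(m(\xi)\) named in that statement does not enter
its conclusion and can be chosen arbitrarily.

\section{Proof of Theorem \ref{thm:local} -- Steep pieces are short}
\label{sec:local}

\begin{proof}[Proof of Theorem~\ref{thm:local}]
Divide \([0,1]\) into \(N_n\) intervals on which \(F_n\) is affine, and let
\(I\) be one of them. Each layer is at most two-to-one, so only finitely many
inputs are sent to the peak of some layer. At all other points the chain rule
gives \(|F_n'|\ge(2-\varepsilon)^n\). Since \(F_n(I)\subseteq[0,1]\),
\[
(2-\varepsilon)^n|I|\le|F_n(I)|\le1 ,
\]
where \(|\cdot|\) is length. Summing over the \(N_n\) intervals yields
\((2-\varepsilon)^n\le N_n\). If \(\varepsilon<2(1-e^{-\xi})\), it follows that
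\(X_n\ge\log(2-\varepsilon)>\log2-\xi\).
\end{proof}

\begin{remark}[Optimality of the threshold]
The constant \(2(1-e^{-\xi})\) cannot be increased. Suppose that
\(2(1-e^{-\xi})<\varepsilon<1\), and let every layer be \(T_{(s,s)}\) with
\(s=2-\varepsilon\). All slopes of \(F_n\) equal \(\pm s^n\), so its affine
pieces are its maximal intervals of monotonicity. For the iterates of a
continuous piecewise affine interval map with slopes \(\pm s\), \(s>1\), the
number of these intervals has exponential growth rate \(\log s\) \cite{MS}.
Hence, \(X_n\to\log s<\log2-\xi\), and the probability in
Theorem~\ref{thm:local} is one for large \(n\).
\end{remark}

\section{Proof of Theorem \ref{thm:pressure} -- Subadditivity}
\label{sec:pressure}

We follow \cite[Section~3]{OH}, with a normalization that handles both signs of
\(q\) together.

\begin{proof}[Proof of Theorem~\ref{thm:pressure}]
First, \(C(g\circ f)\le C(f)C(g)\). Indeed, if \(f\) is affine on polytopes
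\(P_i\) covering \(K\), and \(g\) on polytopes \(Q_j\) covering \(K\), then
\(g\circ f\) is affine on the polytopes \(P_i\cap f^{-1}(Q_j)\), which also
cover \(K\). This settles \(C=R\). For \(C=L\), the curve \(f\circ\gamma\)
consists of at most \(L(f)\) affine segments, and \(g\) breaks each into at most
\(L(g)\). It follows that \(1\le C_n\le B^n\) and \(C_{n+k}\le C_nC_k'\), where
\(C_k':=C(f_{n+k}\circ\cdots\circ f_{n+1})\) is a copy of \(C_k\) independent of
\(C_n\).

For \(q\ne0\) of either sign, the functional
\(Y\mapsto q^{-1}\log\mathbb E[Y^q]\) is nondecreasing in \(Y>0\) and additive
over independent factors. Thus, \(u_n:=q^{-1}\log\mathbb E[C_n^q]\) is
subadditive and \(0\le u_n\le n\log B\). By Fekete's lemma, \(u_n/n\) converges
to its infimum, which lies in \([0,\log B]\). Multiplying by \(q\) gives the
existence, the formula and the range of \(\Lambda(q)\); the case \(q=0\) is
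trivial. The functions \(q\mapsto n^{-1}\log\mathbb E[C_n^q]\) are convex by
H\"older's inequality, and hence so is their limit.

Markov's inequality gives
\(\mathbb P(C_n^q\ge e^{nqx})\le e^{-nqx}\mathbb E[C_n^q]\). The event on the
left contains \(\{n^{-1}\log C_n\ge x\}\) when \(q\ge0\) and
\(\{n^{-1}\log C_n\le x\}\) when \(q\le0\). Letting \(n\to\infty\) and
optimizing over \(q\) proves the tail bounds. Finally, \(L=N\) when
\(K=[0,1]\), and \(N(T_\omega)=2\). The variable \(N_n\) is measurable because
the sets \(\{N_n\le k\}\) are semialgebraic in the parameters.
\end{proof}

\section{The level-set lemma}\label{sec:level}

The smallest slope alone does not give Theorems~\ref{thm:favorable}
and~\ref{thm:bridge}. For instance, if \(\varepsilon\ge1/4\), the layer
\((9/5,9/4)\) has height one and is \(m\)-favorable for every \(m\), although
\(9/5<\rho_3\). We therefore count preimages instead. The two interval
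inclusions in the next proof are those behind \cite[Proposition~4.1]{OH}. We
use them to pull back a finite set, which avoids following individual pieces.

Let \(\|\cdot\|\) be the \(\ell^1\) operator norm. For a nonnegative matrix,
this is the largest column sum.

\begin{lemma}\label{lem:level}
If \(w=\kappa(\omega_1)\cdots\kappa(\omega_n)\), then \(N_n\ge\|M(w)\|\).
\end{lemma}

\begin{proof}
Put \(V_{ij}:=(r_i,1-r_j)\). For a finite set \(S\subseteq[0,1]\), let \(v(S)\)
be the row vector with entries \(\#(S\cap V_{ij})\), \(0\le i,j\le m\). We claim
that, entrywise,
\begin{equation}\label{eq:pullback}
v(T_\omega^{-1}S)\ge v(S)\,M(\kappa(\omega)),
\qquad\omega=(a,b)\in U_\varepsilon .
\end{equation}
We may assume \(\ell:=\kappa(\omega)\ne\partial\), so that
\(h(\omega)\ge1-r_\ell\). Both \(c(\omega)\) and \(1-c(\omega)\) are at least
\((2-\varepsilon)/4>r_0\). Hence, \(c(\omega)\) cuts \(V_{ij}\) into two disjoint
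open intervals, which \(T_\omega\) maps onto \((ar_i,h(\omega))\) and
\((br_j,h(\omega))\). As \(a,b\le2+\varepsilon\), the first image contains
\(V_{i-1,\ell}\) if \(i\ge1\), and the second contains \(V_{j-1,\ell}\) if
\(j\ge1\). By \eqref{eq:M}, this is \eqref{eq:pullback}.

Every \(V_{ij}\) contains \(1/2\), so \(v(\{1/2\})=\mathbf 1^\top\). Applying
\eqref{eq:pullback} to \(\omega_n,\dots,\omega_1\) in turn gives
\(v(F_n^{-1}\{1/2\})\ge\mathbf 1^\top M(w)\). No affine piece of \(F_n\) is
constant, so each contains at most one preimage of \(1/2\). Thus, every entry on
the left is at most \(N_n\).
\end{proof}

\section{Proofs of Theorems \ref{thm:favorable} and \ref{thm:bridge} --
Eigenvalues and diagonal entries}\label{sec:upper-tail}

It remains to bound \(\|M(w)\|\) from below. Both proofs use the following case
of \eqref{eq:M}:
\begin{equation}\label{eq:Mm}
M(m)e_{(i,m)}=e_\star+\mathbf 1_{\{i\ge1\}}e_{(i-1,m)},\qquad 0\le i\le m-1 .
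\end{equation}
In the first proof, the asymptotics of \(\rho_m\) are computed as in
\cite[Section~6]{OH}.

\begin{proof}[Proof of Theorem~\ref{thm:favorable}]
(1) The characteristic polynomial of the companion matrix \(A_m\) is
\(\lambda^m-\lambda^{m-1}-\cdots-1\), so its eigenvalues are the solutions of
\(\varphi_m(\lambda):=\sum_{j=1}^m\lambda^{-j}=1\). Each of them satisfies
\(\varphi_m(|\lambda|)\ge1\), and \(\varphi_m\) decreases strictly on
\((0,\infty)\). Hence, \(\rho_m\) is the unique positive solution. From
\(\varphi_1(1)=1\), \(\varphi_m<\varphi_{m+1}\) and \(\varphi_m(2)<1\), we get
\(1=\rho_1<\rho_2<\cdots<2\). Multiplying \(\varphi_m(\rho_m)=1\) by
\(\rho_m-1\) shows that \(d_m:=2-\rho_m\) equals \(\rho_m^{-m}\). For
\(m\ge2\), this gives \(md_m\le m\rho_2^{-m}\to0\). Therefore,
\(2^md_m=(1-d_m/2)^{-m}\to1\) and
\(\log2-\log\rho_m=-\log(1-d_m/2)\sim2^{-m-1}\).

(2) By \eqref{eq:Mm}, the span of \(e_{(m-1,m)},\dots,e_{(0,m)}\) is invariant
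under \(M(m)\), which acts there as \(A_m\). So \(\rho_m\) is an eigenvalue of
\(M(m)\). If the first \(n\) layers are \(m\)-favorable, Lemma~\ref{lem:level}
yields \(N_n\ge\|M(m)^n\|\ge\rho_m^n\). This event has probability \(p_m^n\),
and both estimates follow.
\end{proof}

The probabilistic step in the second proof is the usual change of measure from
Cram\'er's theorem; see \cite[Section~2.2]{DZ}.

\begin{proof}[Proof of Theorem~\ref{thm:bridge}]
Consider the diagonal entry \(D(w):=e_\star^\top M(w)e_\star\). The matrices are
nonnegative, so \(D(ww')\ge D(w)D(w')\) for concatenated words. By
\eqref{eq:Mm}, we also have \(D(wm)\ge\Gamma(w)\) and \(D(m)\ge1\). Given
\(n\ge r+1\), let \(k:=\lfloor n/(r+1)\rfloor\). To blocks
\(w_1,\dots,w_k\in\mathcal A_m^r\) we associate the word
\(w_1m\,w_2m\cdots w_km\), padded with further letters \(m\) to length \(n\).
The first \(n\) symbols spell this word with probability
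\(p_m^{n-kr}\prod_i\pi_r(w_i)\). When they do, Lemma~\ref{lem:level} and the
bound \(\|M(\cdot)\|\ge D(\cdot)\) give
\begin{equation}\label{eq:product}
N_n\ge\Gamma(w_1)\cdots\Gamma(w_k).
\end{equation}

We may assume \(J^+_{r,m}(x)<\infty\). Fix \(\theta>0\) and a measure \(\nu\)
admissible in the definition of \(J^+_{r,m}(x)\), with
\(H_\nu:=H(\nu\mid\pi_r)<\infty\). Let \(G_n\) be the set of
\((w_1,\dots,w_k)\in(\operatorname{supp}\nu)^k\) such that
\[
\sum_{i=1}^k\log\Gamma(w_i)>nx
\qquad\text{and}\qquad
\sum_{i=1}^k\log\frac{\nu(w_i)}{\pi_r(w_i)}\le k(H_\nu+\theta).
\]
Since \(n/k\to r+1\), the weak law of large numbers gives
\(\nu^{\otimes k}(G_n)\to1\). By \eqref{eq:product},
\[
\mathbb P(X_n>x)\ge p_m^{n-kr}\,\pi_r^{\otimes k}(G_n)
\ge p_m^{n-kr}\,e^{-k(H_\nu+\theta)}\,\nu^{\otimes k}(G_n).
\]
Both \(k/n\) and \((n-kr)/n\) tend to \(1/(r+1)\), so
\[
\liminf_{n\to\infty}n^{-1}\log\mathbb P(X_n>x)
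\ge-\frac{H_\nu+\theta-\log p_m}{r+1}.
\]
Let \(\theta\downarrow0\) and optimize over \(\nu\).
\end{proof}

\end{document}
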